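# Optimal Norm-Free Linearization Methods for Strongly Monotone Equilibrium Problems with Nonlinear Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies how many linearizations of smooth convex constraints are needed to solve an equilibrium problem, given that linearly constrained equilibrium problems can be solved exactly. We propose two methods which linearize at an average of earlier relaxed equilibria and use no penalty parameter, regularization or norm. Suppose that the Slater condition holds and that the operator of the problem is $\mu$-strongly monotone and $L$-Lipschitz in some Euclidean norm. Let $\chi$ be the curvature of the constraints times the size of the multipliers divided by $\mu$, and let $\beta=\frac2\pi\arcsin(\mu/L)$. Both methods reach relative accuracy $\varepsilon$ in $O\big((1+\chi)^{1/(1+\beta)}\log(2/\varepsilon)\big)$ iterations, with an absolute constant. The first needs no problem constants. The second needs $\beta$, but adds only one inequality to the current linearization. For $\chi\ge16$, small $\varepsilon$ and large dimension, we prove a matching lower bound for deterministic black-box methods which are not told the norm.

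**Keywords:** *Equilibria, constraint linearization, outer approximation, acceleration, oracle complexity*

## 1 Introduction

Equilibrium problems include convex programs, variational inequalities, saddle point problems and Nash games [3, 4]. They are usually much easier to handle over polyhedra than over curved sets, so nonlinear constraints are often replaced by their linearizations.

There are two established ways to make this replacement converge. Bigi and Passacantando [1, 2], extending work of Taji and Fukushima [5], keep only the current linearization and control infeasibility through a regularized and penalized gap function. In [1] they prove convergence under strict $\nabla$-monotonicity with parameters bounded away from zero, but no rate is given. Cutting plane and outer approximation methods [6, 7] instead solve the original problem over a sequence of relaxations.

Rates are now available for several first-order methods with functional constraints [8, 9, 10] and, for convex programs, for accelerated linearization methods [11]. These methods take proximal steps in a norm chosen by the user, and their guarantees depend on that choice. Neither the equilibrium problem nor its linearizations involve a norm. This leaves a basic question: what does the reduction of nonlinear constraints to linear ones cost, when no suitable norm or parameter is supplied?

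We answer it for strongly monotone problems satisfying the Slater condition. With $\chi$ and $\beta$ as in the abstract, measured in any Euclidean norm (see Section 2), the results are the following.

- Two methods, which solve one linearly constrained equilibrium problem exactly per iteration, need $O\big((1+\chi)^{1/(1+\beta)}\log(2/\varepsilon)\big)$ iterations (Theorems 3.2 and 3.3). The first has no parameter to tune, so it meets this bound in all Euclidean norms at once. On bounded polyhedra both also converge under mere monotonicity, which covers the hypotheses of [1] and of [2].
- For $\chi\ge16$, finite $L$, small $\varepsilon$ and large dimension, no deterministic black-box method can improve this bound by more than an absolute factor unless it is told the norm (Theorem 4.1). If the norm is known, the exponent drops to $1/2$ (Remark 4.1).
- For fixed $L/\mu>1$, the classical cutting plane method can leave the constraint violation unchanged for a number of iterations of order $\chi^{1/\beta}$ (Example 4.1). This exponent grows like $\pi L/(2\mu)$, while $1/(1+\beta)$ never exceeds one.

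Several ingredients have precedents. The three-sequence averaging scheme comes from accelerated gradient, bundle-level and conditional gradient methods [12, 13, 14]. Separation at averaged points and aggregation of cuts appear in [15] and [16]. In bundle methods an objective function controls the displacements of the relaxed solutions, and no such function is available here. For nested Galerkin subspaces, substitutes are known as quasi-orthogonality estimates [17, 18, 19]. We need a weighted estimate with an explicit exponent, for sets which need not be nested, and we obtain it by the multiplier technique of control theory [20, 21]. The lower bound modifies Nesterov's tridiagonal example [22] and uses the resisting oracle of [23]. For linear equations, exponents determined by an angle are familiar from polynomial iterations [24].

Section 2 gives the setting. Section 3 presents and analyses the two methods. Section 4 proves the lower bounds, and Section 5 compares the results with earlier work.

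## 2 Preliminaries

We study the problem

$$\text{find } x^*\in C \text{ such that } f(x^*,y)\ge0\quad\forall\,y\in C, \tag{EP}$$

under the following standing assumptions.

- $C=\{x\in D:\ c_i(x)\le0,\ i=1,\dots,m\}$, where $D\subseteq\mathbb R^n$ is a polyhedron and the $c_i$ are convex with Lipschitz gradients on $D$.
- Some point of $D$ satisfies $c_i<0$ for all $i$.
- $f$ is continuously differentiable, and $f(x,\cdot)$ is convex with $f(x,x)=0$ for all $x\in D$.

These assumptions hold in [1], where $D$ is also bounded. We write $\mathrm{EP}(Q)$ for the problem with $C$ replaced by $Q$, and set

$$F(x)=\nabla_yf(x,x),\qquad v(x)=\max\{0,c_1(x),\dots,c_m(x)\},$$

$$P(z)=\{y\in D:\ c_i(z)+\langle\nabla c_i(z),y-z\rangle\le0,\ i=1,\dots,m\}.$$

Convexity gives $C\subseteq P(z)$. The standard norm is denoted by $|\cdot|$. A symmetric positive definite matrix $B$ defines the Euclidean norm $\|x\|=\langle Bx,x\rangle^{1/2}$ and its dual $\|g\|_*=\langle B^{-1}g,g\rangle^{1/2}$.

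**Lemma 2.1**

*a) If $Q\subseteq D$ is convex, then $x\in Q$ solves $\mathrm{EP}(Q)$ if and only if $\langle F(x),y-x\rangle\ge0$ for all $y\in Q$.*

*b) Let $\mu\ge0$. If $\langle\nabla_xf(x,y)+\nabla_yf(x,y),y-x\rangle\ge\mu\|y-x\|^2$ on $D\times D$, then $\langle F(y)-F(x),y-x\rangle\ge\mu\|y-x\|^2$ on $D\times D$.*

*c) If $f(x,y)+\langle\nabla_xf(x,y),y-x\rangle\ge0$ on $D\times D$, then $F$ is monotone on $D$.*

**Proof.** a) Both conditions say that $x$ minimizes the convex function $f(x,\cdot)$ over $Q$.

b) Let $d=y-x$ and $\tau\in(0,1)$. The derivative of $s\mapsto f(x+sd,x+(s+\tau)d)$ is at least $\mu\tau\|d\|^2$ on $[0,1-\tau]$. Hence $f(y-\tau d,y)-f(x,x+\tau d)\ge\mu\tau(1-\tau)\|d\|^2$. Divide by $\tau$ and let $\tau\to0$.

c) Let $d=y-x$ and $g(s)=f(y-sd,y)$. The hypothesis gives $g(s)\ge sg'(s)$, so $g(s)/s$ is nonincreasing on $(0,1]$. Therefore $\langle F(x),d\rangle\le g(1)\le\lim_{s\downarrow0}g(s)/s=\langle F(y),d\rangle$. □

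Thus the convergence hypotheses of [1] and of [2] each imply that $F$ is monotone. The complexity results use a quantitative assumption.

**Assumption (A).** *There are a Euclidean norm, constants $0<\mu\le L\le\infty$ and $M\ge0$, and a decomposition $F=\nabla\phi+G$ with $\phi$ convex and differentiable, such that for all $x,y\in D$ and all $i$*

$$\langle G(x)-G(y),x-y\rangle\ge\mu\|x-y\|^2,\qquad \|G(x)-G(y)\|_*\le L\|x-y\|,$$

$$\|\nabla c_i(x)-\nabla c_i(y)\|_*\le M\|x-y\|.$$

The choice $\phi=0$ is allowed, and $L=\infty$ means that no Lipschitz condition is imposed on $G$.

Let $Q\subseteq D$ be nonempty, closed and convex. Then $\mathrm{EP}(Q)$ has a solution if $D$ is bounded, and exactly one if (A) holds [4]. Under (A), let $x^*$ solve (EP). The Slater condition provides $\lambda\in\mathbb R^m_+$ with $\lambda_ic_i(x^*)=0$ for all $i$ and

$$\Big\langle F(x^*)+\sum_i\lambda_i\nabla c_i(x^*),\,x-x^*\Big\rangle\ge0\qquad\forall\,x\in D. \tag{1}$$

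Fix any $\Lambda\ge\sum_i\lambda_i$ and define

$$\chi=\frac{\Lambda M}{\mu},\qquad \beta=\frac2\pi\arcsin\frac\mu L\in[0,1],\qquad \Delta(x)=\langle F(x^*),x^*-x\rangle .$$

**Example 2.1** If $f(x,y)=\psi(y)-\psi(x)$ and $\psi$ is $\mu$-strongly convex, take $G(x)=\mu Bx$. Then $\beta=1$, whatever the conditioning of $\psi$.

If $F(x)=Ax+b$ and $B=(A+A^T)/2$ is positive definite, take $G=F$ and the norm of $B$. Then $\mu=1$ and $\beta=1-\frac2\pi\arctan a$, where $a$ is the spectral norm of $B^{-1/2}(A-B)B^{-1/2}$. So $\beta$ depends only on the asymmetry of $A$.

The set of *relaxed equilibria* and their largest violation are

$$Y=\{y\in D:\ \langle F(y),x-y\rangle\ge0\ \ \forall\,x\in C\},\qquad V=\sup_{y\in Y}v(y).$$

Every solution of $\mathrm{EP}(Q)$ with $Q$ convex and $C\subseteq Q\subseteq D$ belongs to $Y$. On the convex hull of $Y$, the violation alone bounds the error.

**Lemma 2.2** *If (A) holds, then $V<\infty$ and*

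$$\mu\|x-x^*\|^2\le\Delta(x)\le\Lambda v(x)\qquad\forall\,x\in\operatorname{conv}Y. \tag{2}$$

**Proof.** For $y\in Y$ we have $\mu\|y-x^*\|^2\le\langle F(x^*)-F(y),x^*-y\rangle\le\Delta(y)$. Hence $Y$ is bounded, and the first inequality extends to $\operatorname{conv}Y$ by convexity. By (1) and complementarity,

$$\Delta(x)\le\sum_i\lambda_i\langle\nabla c_i(x^*),x-x^*\rangle\le\sum_i\lambda_ic_i(x)\le\Lambda v(x).\qquad\square$$

For $\varepsilon\in(0,1)$, we call $x\in D$ an *$\varepsilon$-solution* if $v(x)\le\varepsilon V$ and $\mu\|x-x^*\|^2\le\varepsilon\Lambda V$. On $\operatorname{conv}Y$ the first condition implies the second.

## 3 Linearization methods

Given a stepsize $t\in(0,1)$ and $r=1-t$, both methods take steps of the form

$$z^k=rx^{k-1}+ty^{k-1},\qquad y^k\in Y\cap P(z^k),\qquad x^k=rx^{k-1}+ty^k. \tag{3}$$

If $\ell_i$ is the linearization of $c_i$ at $z^k$, then $\ell_i(y^k)\le0$, and so

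$$c_i(x^k)\le\ell_i(x^k)+\tfrac M2\|x^k-z^k\|^2\le r\,c_i(x^{k-1})+\tfrac M2\|x^k-z^k\|^2 .$$

Since $x^k-z^k=t(y^k-y^{k-1})$, it follows that

$$v(x^k)\le r\,v(x^{k-1})+\tfrac M2t^2\|y^k-y^{k-1}\|^2. \tag{4}$$

The main task is to control the displacements $y^k-y^{k-1}$. We use the coefficients defined by

$$(1-\zeta)^\beta=1-\sum_{h\ge1}w_h\zeta^h,\qquad\text{that is,}\qquad w_1=\beta,\quad w_{h+1}=\frac{h-\beta}{h+1}\,w_h .$$

They are nonnegative. They sum to one if $\beta>0$ and vanish if $\beta=0$.

For a finitely supported sequence $(e_j)$ we put $\hat e(\omega)=\sum_je_j\exp(-\mathrm ij\omega)$, and $\oint$ denotes the mean over $\omega\in[-\pi,\pi]$. For $\omega\ne0$, the number $1-\exp(\mathrm i\omega)$ has modulus $\sigma=2\sin(|\omega|/2)$ and an argument of absolute value $(\pi-|\omega|)/2$.

**Lemma 3.1** *Let $(e_j)$ and $(g_j)$, $j\in\mathbb Z$, be finitely supported sequences in $\mathbb R^n$ such that $\langle g_i-g_j,e_i-e_j\rangle\ge\mu|e_i-e_j|^2$ and $|g_i-g_j|\le L|e_i-e_j|$ for all $i,j$. Then*

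$$S:=\sum_j\Big\langle g_j,\ e_j-\sum_{h\ge1}w_he_{j+h}\Big\rangle\ \ge\ \frac\mu{4\pi}\sum_j|e_{j+1}-e_j|^2 .$$

**Proof.** If $L=\infty$, then $S\ge\mu\sum_j|e_j|^2\ge\frac\mu4\sum_j|e_{j+1}-e_j|^2$. So let $L$ be finite and put $\theta=\beta\pi/2$, so that $\sin\theta=\mu/L$. Expanding the square shows that the vectors $u_j=e_j-(\mu/L^2)g_j$ satisfy

$$|u_i-u_j|\le\cos\theta\,|e_i-e_j| .$$

The function $W=(1-\exp(\mathrm i\omega))^\beta$ has modulus $\sigma^\beta$ and an argument of absolute value $\vartheta=\theta(1-|\omega|/\pi)$. Its real part is

$$R=\sigma^\beta\cos\vartheta=\sum_hw_h(1-\cos h\omega).$$

Parseval's identity gives

$$\oint R|\hat u|^2=\frac12\sum_hw_h\sum_j|u_{j+h}-u_j|^2\le\cos^2\theta\oint R|\hat e|^2 \tag{5}$$

and

$$\frac{\mu}{L^2}S\ge\oint\big(R|\hat e|^2-\sigma^\beta|\hat u||\hat e|\big).$$

If $\cos\theta>0$, we use (5) together with

$$\sigma^\beta|\hat u||\hat e|\le\frac{R|\hat u|^2}{2\cos^2\theta}+\frac{\sigma^{2\beta}\cos^2\theta}{2R}|\hat e|^2$$

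to obtain

$$\frac\mu{L^2}S\ge\frac12\oint\sigma^\beta\,\frac{\cos^2\vartheta-\cos^2\theta}{\cos\vartheta}\,|\hat e|^2. \tag{6}$$

If $\cos\theta=0$, then $u=0$ and (6) holds as well.

Now $\cos^2\vartheta-\cos^2\theta=\sin(\theta+\vartheta)\sin(\theta-\vartheta)$. Moreover,

$$\sin(\theta+\vartheta)\ge\sin\theta\cos\vartheta,\qquad \sin(\theta-\vartheta)\ge\frac{|\omega|}\pi\sin\theta\ge\frac\sigma\pi\sin\theta,\qquad\sigma^\beta\ge\frac\sigma2,$$

where the middle bound uses the concavity of the sine. So the right side of (6) is at least $\frac{\mu^2}{4\pi L^2}\oint\sigma^2|\hat e|^2$. The last mean equals $\sum_j|e_{j+1}-e_j|^2$. □

The next estimate is the key to both methods. Its hypothesis imposes only one linear inequality on each new point.

**Theorem 3.1** *Let (A) hold, $t\in(0,1)$ and $r=1-t$. Suppose that $y^0,\dots,y^k\in Y$ satisfy*

$$\sum_{i=0}^{j-1}w_{j-i}\,r^{j-i}\langle F(y^i),y^j-y^i\rangle\ge0,\qquad j=1,\dots,k. \tag{7}$$

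*Then*

$$\frac\mu{4\pi}\sum_{j=1}^kr^{1-j}\|y^j-y^{j-1}\|^2\le t^{\beta-1}\Big(t\sum_{j=1}^kr^{-j}\Delta(y^j)+\max_{0\le j\le k}\Delta(y^j)\Big). \tag{8}$$

**Proof.** For $0\le i\le k$ define

$$e_i=B^{1/2}(y^i-x^*),\qquad g_i=B^{-1/2}\big(G(y^i)-G(x^*)\big),$$

$$\delta_i=\phi(x^*)-\phi(y^i)+\langle G(x^*),x^*-y^i\rangle,\qquad s_i=\Big\langle g_i,\ e_i-\sum_{j=i+1}^kw_{j-i}e_j\Big\rangle .$$

The convexity of $\phi$ gives $\delta_i\le\Delta(y^i)$ and

$$\langle F(y^i),y^j-y^i\rangle\le\langle g_i,e_j-e_i\rangle+\delta_i-\delta_j,$$

$$0\le\langle F(y^i),x^*-y^i\rangle\le-\langle g_i,e_i\rangle+\delta_i .$$

Fix $i$. Add the first inequality with weight $w_{j-i}$ for $j=i+1,\dots,k$, and the second with the remaining weight $1-\sum_{h\le k-i}w_h\ge0$. This yields

$$\sum_{j=i+1}^kw_{j-i}\langle F(y^i),y^j-y^i\rangle\le-s_i+\delta_i-\sum_{j=i+1}^kw_{j-i}\delta_j .$$

Multiply by $r^{-i}$ and sum over $i$. The left side becomes the combination of the sums in (7) with weights $r^{-j}$, so it is nonnegative. Hence

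$$\sum_{i=0}^kr^{-i}s_i\le\sum_{j=0}^kb_j\delta_j\le\sum_{j=0}^kb_j\Delta(y^j),\qquad b_j:=r^{-j}\Big(1-\sum_{h=1}^jw_hr^h\Big)\ge0. \tag{9}$$

To bound the left side of (9), fix $l\in\{0,\dots,k\}$ and extend $(e_i,g_i)_{l\le i\le k}$ by zero to all of $\mathbb Z$. The zero pair corresponds to the point $x^*$, so Lemma 3.1 applies and gives

$$\sum_{i=l}^ks_i\ge\frac\mu{4\pi}\sum_{i=l}^{k-1}\|y^{i+1}-y^i\|^2 .$$

Add these inequalities with weight $1$ for $l=0$ and weight $r^{-l}-r^{1-l}>0$ for $l\ge1$. It follows that the left side of (9) is at least the left side of (8).

For the right side, the identity $1-\sum_hw_hr^h=t^\beta$ gives $b_j=t^\beta r^{-j}+b_j'$, where $b_j'=\sum_{h>j}w_hr^{h-j}\ge0$. Moreover,

$$\sum_{j\ge0}b_j'=\frac rt\sum_hw_h(1-r^h)\le r\,t^{\beta-1}.$$

Since $\Delta(y^j)\ge0$, we conclude that

$$\sum_{j=0}^kb_j\Delta(y^j)\le t^\beta\sum_{j=1}^kr^{-j}\Delta(y^j)+(t^\beta+rt^{\beta-1})\max_j\Delta(y^j).$$

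As $t^\beta+rt^{\beta-1}=t^{\beta-1}$, this proves (8). □

Define the threshold

$$\bar t=1\Big/\max\big\{2,\ (8\pi\chi)^{1/(1+\beta)}\big\}.$$

**Corollary 3.1** *Let (A) hold, $0<t\le\bar t$, $x^0\in\operatorname{conv}Y$ and $y^0\in Y$. If $k$ steps of the form (3) satisfy (7), then*

$$v(x^k)\le3(1-t)^k\,\bar v,\qquad\text{where }\ \bar v=\max\{v(x^0),v(y^0),\dots,v(y^k)\}.$$

**Proof.** Since $\Delta$ is affine, (3) and (2) give

$$t\sum_{j=1}^kr^{-j}\Delta(y^j)=r^{-k}\Delta(x^k)-\Delta(x^0)\le\Lambda r^{-k}v(x^k),\qquad\max_j\Delta(y^j)\le\Lambda\bar v .$$

Iterating (4), and then using (8) and $2r\ge1$, we obtain

$$r^{-k}v(x^k)\le\bar v+\frac{Mt^2}{2r}\sum_{j=1}^kr^{1-j}\|y^j-y^{j-1}\|^2\le\bar v+4\pi\chi t^{1+\beta}\big(r^{-k}v(x^k)+\bar v\big).$$

The claim follows because $4\pi\chi t^{1+\beta}\le1/2$. □

The threshold $\bar t$ is unknown, but the conclusion of Corollary 3.1 involves only observable quantities. It can therefore be tested during the run, much as the penalty parameter is tested in [1].

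**Algorithm 1**

(0) Compute a solution $y^0$ of $\mathrm{EP}(D)$. Set $x^0=y^0$, $Q_0=D$, $t=1/2$, $k_0=0$ and $k=1$.

(1) Set $z^k=(1-t)x^{k-1}+ty^{k-1}$ and $Q_k=Q_{k-1}\cap P(z^k)$.

(2) Compute a solution $y^k$ of $\mathrm{EP}(Q_k)$. Set $x^k=(1-t)x^{k-1}+ty^k$ and $V_k=\max_{0\le j\le k}v(y^j)$.

(3) If $v(x^k)=0$, then STOP.

(4) If $v(x^k)>3(1-t)^{k-k_0}V_k$, then set $t=t/2$ and $k_0=k$.

(5) Set $k=k+1$ and go to Step 1.

**Theorem 3.2**

*a) If $D$ is bounded and $F$ is monotone on $D$, then Algorithm 1 stops at a solution of (EP), or all cluster points of $\{x^k\}$ are solutions.*

*b) If (A) holds, then $t>\bar t/2$ throughout, and the algorithm stops at $x^*$ or $\{x^k\}$ converges R-linearly to $x^*$. For every $\varepsilon\in(0,1)$, it produces an $\varepsilon$-solution within*

$$4\max\big\{2,\ (8\pi\chi)^{1/(1+\beta)}\big\}\,\ln\frac5\varepsilon \tag{10}$$

*iterations.*

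**Proof.** Since $C\subseteq Q_k\subseteq P(z^k)$, every iteration has the form (3). Each $x^k$ is a convex combination of $y^0,\dots,y^k$, so $v(x^k)\le V_k\le V$.

a) For $x\in C$, monotonicity gives $\langle F(x),x-y^j\rangle\ge\langle F(y^j),x-y^j\rangle\ge0$. Hence $\langle F(x),x-x^k\rangle\ge0$ for all $x\in C$ and all $k$. By Minty's lemma [4], a point of $C$ with this property solves (EP). It is therefore enough to show that $v(x^k)\to0$ in an infinite run.

If $t$ is halved finitely often, this follows from Step 4. Otherwise the stepsizes $t_k$ tend to zero. Since $v(x^k)\le V_k$, a halving requires $(1-t)^{k-k_0}<1/3$, so $\prod_{k\ge l}(1-t_k)=0$ for every $l$. Fix $\eta>0$. As $D$ is bounded, (4) in the standard norm gives

$$v(x^k)-\eta\le(1-t_k)\big(v(x^{k-1})-\eta\big)$$

for all large $k$. Thus $\limsup v(x^k)\le\eta$.

b) For $i<j$ we have $y^j\in Q_i$, so $\langle F(y^i),y^j-y^i\rangle\ge0$. Hence (7) holds with the indices counted from $k_0$. By Corollary 3.1, a stepsize $t\le\bar t$ is never halved. So $t>\bar t/2$ throughout, and after the last halving

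$$v(x^k)\le3(1-\bar t/2)^{k-k_0}V .$$

Together with (2), this proves the convergence statement.

Suppose that a stepsize $t$ has been used for $\lceil t^{-1}\ln(3/\varepsilon)\rceil$ iterations. Then either it is halved at the last of them, or $v(x^k)\le\varepsilon V$ and $x^k$ is an $\varepsilon$-solution. Since $t\le1/2$, this number of iterations is at most $t^{-1}\ln(5/\varepsilon)$. The values taken by $t^{-1}$ are distinct powers of two smaller than $2/\bar t$, so their sum is less than $4/\bar t$. This gives (10). □

The subproblems of Algorithm 1 grow by $m$ inequalities per iteration, although the proof uses only their consequence (7). If $\beta$ is known, that single inequality can be imposed instead.

**Algorithm 2**

Choose $\beta\in[0,1]$ and run Algorithm 1 with the set in Step 1 replaced by

$$Q_k=\Big\{y\in P(z^k):\ \sum_{i=k_0}^{k-1}w_{k-i}(1-t)^{k-i}\langle F(y^i),y-y^i\rangle\ge0\Big\}.$$

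**Theorem 3.3** *Part a) of Theorem 3.2 holds for Algorithm 2 with any $\beta\in[0,1]$. If (A) holds and the chosen $\beta$ is at most $\frac2\pi\arcsin(\mu/L)$, then part b) holds with that $\beta$.*

**Proof.** If $y^0,\dots,y^{k-1}\in Y$, then the additional inequality is valid on $C$. Hence $C\subseteq Q_k\subseteq P(z^k)$ and $y^k\in Y$. By induction this holds for all $k$, and the proof of part a) applies.

For part b), enlarge $L$ so that $\beta=\frac2\pi\arcsin(\mu/L)$. Condition (7), with indices counted from $k_0$, holds by the definition of $Q_k$. The rest of the proof is unchanged. □

Each subproblem of Algorithm 2 has at most $m+1$ inequalities besides those of $D$. For $\beta=0$ its feasible set is exactly the polyhedron $P(z^k)$ of [1], and $O((1+\chi)\log(2/\varepsilon))$ iterations suffice without any Lipschitz condition on $F$.

## 4 Lower bounds

We consider instances with $D=\mathbb R^n$, one constraint $c$ and $f(x,y)=\langle F(x),y-x\rangle$. A *black-box method* learns about the instance through three kinds of queries.

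1. *Linearization.* It submits a point $z$ and receives $c(z)$ and $\nabla c(z)$.
2. *Evaluation.* It submits a point $z$ and receives $F(z)$ and $c(z)$.
3. *Subproblem.* It submits linear inequalities defining a nonempty polyhedron $Q$, a number $\alpha\ge0$ and a vector $b$. It receives the solution of the variational inequality on $Q$ for the operator $x\mapsto F(x)+\alpha x+b$.

The points $z$, the normals of the inequalities and the vectors $b$ are the *submitted vectors*. The method may know $\mu$, $L$, $M$ and $\Lambda$, but it is not given $B$. Algorithms 1 and 2 are methods of this kind, with one linearization per iteration.

**Theorem 4.1** *Let $1\le\kappa<\infty$, $\beta=\frac2\pi\arcsin(1/\kappa)$, $\chi\ge16$ and $n\ge N+k+2$. Consider a deterministic black-box method which requests at most $k$ linearizations and submits at most $N$ vectors in total. There is an instance in $\mathbb R^n$, with $F$ linear and $C$ an ellipsoid, which satisfies the standing assumptions and (A) with $\mu=\Lambda=1$, $L=\kappa$, $M=\chi$, and on which the output $\bar x$ satisfies*

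$$\|\bar x-x^*\|^2\ge\frac V{\kappa^2\chi^2}\exp\big(-12(k+1)\chi^{-1/(1+\beta)}\big). \tag{11}$$

*In particular, if $\bar x$ is an $\varepsilon$-solution and $\varepsilon\le(\kappa\chi)^{-4}$, then*

$$k+1\ge\tfrac1{24}\,\chi^{1/(1+\beta)}\ln(1/\varepsilon).$$

**Proof.** *The operator.* Put $p=k+1$ and $\gamma=1-\beta$, and write $(1-\zeta)^\gamma=\sum_{h\ge0}a_h\zeta^h$. Then $a_0=1$, $a_1=-\gamma$ and $a_h\le0$ for $h\ge1$. The partial sums $\bar a_h=a_0+\dots+a_h$ are the coefficients of $(1-\zeta)^{-\beta}$, so they are positive.

Let $A$ be the upper triangular $p\times p$ matrix with $A_{ij}=a_{j-i}$ for $j\ge i$. For $\xi\in\mathbb C^p$, Parseval's identity gives

$$\bar\xi^{\,T}A\xi=\oint(1-\exp(\mathrm i\omega))^\gamma\,|\hat\xi|^2. \tag{12}$$

The real part of the symbol is $\sigma^\gamma\cos(\gamma(\pi-|\omega|)/2)$. Each of these two factors is at least $\sigma/2$. Hence, for real $\xi$,

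$$\langle A\xi,\xi\rangle\ge\frac14\sum_{i=0}^p(\xi_i-\xi_{i+1})^2,\qquad\xi_0=\xi_{p+1}:=0. \tag{13}$$

In particular $B_0=(A+A^T)/2$ is positive definite.

The argument of (12) has absolute value at most $\gamma\pi/2$. So the skew-symmetric matrix $K=B_0^{-1/2}(A-B_0)B_0^{-1/2}$ has spectral norm at most $\tan(\gamma\pi/2)$, and $I+K$ has spectral norm at most $1/\cos(\gamma\pi/2)=\kappa$. Thus $A$ is $1$-strongly monotone and $\kappa$-Lipschitz in the norm of $B_0$.

*The constraint.* Let $\tau=(4/\chi)^{1/(1+\beta)}$, so that $4/\chi\le\tau\le1/2$. Put $\rho=1-\tau$ and $\xi^*_i=\rho^i$, and define

$$S_i=\sum_{j=i}^p(A\xi^*)_j=\rho^i\sum_{h=0}^{p-i}\bar a_h\rho^h,\qquad M_i=\frac{S_i}{\tau\rho^{i-1}} .$$

Since $0<S_i\le\rho^i\tau^{-\beta}$, we have $0<M_i\le\chi/4$. Let

$$q(\xi)=\frac{M_1}2(1-\xi_1)^2+\sum_{i=2}^p\frac{M_i}2(\xi_{i-1}-\xi_i)^2 .$$

With $S_{p+1}=0$ we get $\partial_iq(\xi^*)=S_{i+1}-S_i$, that is, $\nabla q(\xi^*)=-A\xi^*$. By (13), $0\prec\nabla^2q\preceq\chi B_0$.

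*The instance.* For an $n\times p$ matrix $U$ with orthonormal columns $u_1,\dots,u_p$, define

$$F(x)=x+U(A-I)U^Tx,\qquad c(x)=q(U^Tx)-q(\xi^*)+\tfrac12|x-UU^Tx|^2 .$$

In the norm $\|x\|^2=\langle F(x),x\rangle$, assumption (A) holds with $\phi=0$, $\mu=1$, $L=\kappa$ and $M=\chi$. The point $U(1,\dots,1)^T$ is a Slater point. The point $x^*=U\xi^*$ satisfies $c(x^*)=0$ and $F(x^*)+\nabla c(x^*)=0$, so it is the solution, with multiplier one.

The off-diagonal entries of $A$ are nonpositive, so $\|x^*\|^2\le|\xi^*|^2\le1/\tau\le\chi/4$. For $y\in Y$, (2) gives $\|y-x^*\|^2\le\Delta(y)\le\kappa\|x^*\|\,\|y-x^*\|$, and hence $\Delta(y)\le\kappa^2\chi/4$. Moreover, $c(y)\le\Delta(y)+\frac\chi2\|y-x^*\|^2\le\chi\Delta(y)$. The origin is an infeasible point of $Y$. Therefore

$$0<V\le\kappa^2\chi^2/4. \tag{14}$$

*The choice of $U$.* When the $j$-th linearization is requested, choose the unit vector $u_j$ orthogonal to $u_1,\dots,u_{j-1}$ and to all vectors submitted so far, including the current one. When the method stops, choose the remaining columns orthogonal also to $\bar x$ and to all submitted vectors. This is possible because $n\ge N+k+2$.

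We must show that the queries can be answered from the columns $u_1,\dots,u_j$ chosen so far. Let $E$ be the orthogonal complement of the later columns. It contains $u_1,\dots,u_j$ and all vectors submitted so far. Since $A$ is upper triangular, $F$ agrees on $E$ with the strongly monotone map

$$F_j(x)=x+U_j(A_j-I)U_j^Tx,$$

where $U_j=(u_1,\dots,u_j)$ and $A_j$ is the leading $j\times j$ block of $A$.

- For $z\in E$, the values $F(z)$ and $c(z)$ depend only on $U_j$.
- At the $j$-th linearization point $z$, only the first $j-1$ entries of $U^Tz$ can be nonzero. So only the first $j$ entries of $\nabla q(U^Tz)$ can be nonzero, and $\nabla c(z)$ depends only on $U_j$.
- For a subproblem, return the solution $y$ obtained with $F_j$ in place of $F$. Its KKT conditions express $(1+\alpha)y$ as a linear combination of $u_1,\dots,u_j$, $b$ and the normals of $Q$. Hence $y\in E$ and $F(y)=F_j(y)$, so $y$ is also the solution for $F$.

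All answers are therefore those of the final instance. Since at most $k=p-1$ linearizations are requested, $\langle u_p,\bar x\rangle=0$. The last entry of $U^T(\bar x-x^*)$ is thus $-\rho^p$, and (13) gives

$$\|\bar x-x^*\|^2\ge\tfrac14\rho^{2p}\ge\tfrac14\exp(-3\tau p).$$

With (14) and $\tau\le4\chi^{-1/(1+\beta)}$, this proves (11). The last claim follows by taking logarithms, since $\varepsilon\kappa^2\chi^2\le\varepsilon^{1/2}$. □

**Remark 4.1** For $\beta<1$ it is essential that $B$ is not disclosed. If $B$ and the constants are known, the usual acceleration argument [11, 12] applies. Take $t=\min\{1/2,\chi^{-1/2}\}$ and keep the formulas for $z^k$ and $x^k$. Let $y^k$ solve the variational inequality on $P(z^k)$ for $y\mapsto F(y)+(\mu/t)B(y-y^{k-1})$. Testing it at $x^*$ gives

$$t\Delta(y^k)\ge\mu\big(t+\tfrac12\big)\|y^k-x^*\|^2-\tfrac\mu2\|y^{k-1}-x^*\|^2+\tfrac\mu2\|y^k-y^{k-1}\|^2 .$$

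By (4) and $(1-t)(t+\frac12)\ge\frac12$, the quantity

$$\Lambda v(x^k)-\Delta(x^k)+\mu\big(t+\tfrac12\big)\|y^k-x^*\|^2$$

contracts by the factor $1-t$ at each step. Since $\Lambda v-\Delta\ge0$ on $D$, the exponent of $\chi$ is then $1/2$. Thus not knowing the norm leaves the exponent unchanged for convex programs, and raises it to exactly $1/(1+\beta)$ in general.

The classical cutting plane method, $Q_{k+1}=Q_k\cap P(y^k)$, is Algorithm 1 with $t$ fixed at $1$. The next example shows what is lost without averaging.

**Example 4.1** Let $\kappa>1$ and $p\ge2$, and take $\beta$, $\gamma$, $A$ and the norm of $B_0$ from the last proof. Let $\xi^j\in\mathbb R^p$ have its first $j$ entries equal to one and the others zero. For $0\le i,j\le p$,

$$\|\xi^i-\xi^j\|^2=\sum_{h<|i-j|}\bar a_h\le\prod_{h=1}^{p-1}(1+\beta/h)\le2p^\beta .$$

Put $\eta=4p^\beta/\gamma$ and $\nu_j=A\big(\xi^j+\eta(\xi^{j+1}-\xi^j)\big)$ for $0\le j<p$. Then $\|\nu_i-\nu_j\|_*\le3\kappa\eta$. The triangular form of $A$ gives

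$$\langle\nu_j,\xi^i-\xi^j\rangle=\begin{cases}\eta,& i>j,\\[2pt] -\|\xi^i-\xi^j\|^2-\eta(a_1+\dots+a_{j-i})\ \ge\ \gamma\eta/2,& i<j.\end{cases}$$

By [25], a convex function with $M$-Lipschitz gradient, values $q_j$ and gradients $g_j$ at finitely many points $\xi^j$ exists if and only if

$$q_i\ge q_j+\langle g_j,\xi^i-\xi^j\rangle+\|g_i-g_j\|_*^2/(2M)\qquad\text{for all } i,j.$$

Hence for $M=9\kappa^2\eta/\gamma$ there is such a function $q$ with $q(\xi^j)=\eta$ and $\nabla q(\xi^j)=-\nu_j$ for $0\le j<p$. Its linearization at $\xi^j$ is $\ell_j(\xi)=\langle\nu_j,\xi^{j+1}-\xi\rangle$, which vanishes at $\xi^i$ for $i>j$.

Consider the instance

$$D=\{(\xi,s):s\ge0\},\qquad F(\xi,s)=(A\xi,\ \sqrt\eta+s),\qquad c(\xi,s)=q(\xi)-\sqrt\eta\,s,$$

with the norm $(\|\xi\|^2+s^2)^{1/2}$. Testing its solution $(\xi^*,s^*)$ at the feasible point $(0,\sqrt\eta)$ gives $s^*\le\sqrt\eta$. Then (1), in the direction of increasing $s$, gives $\lambda\le2$. So (A) holds with $\mu=1$, $L=\kappa$ and $\chi=72\kappa^2p^\beta/\gamma^2$.

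We claim that the cutting plane iterates are $y^j=(\xi^j,0)$ for $j<p$. The functions $\psi_j(\xi)=\langle A\xi^j,\xi^j-\xi\rangle$ satisfy

$$\psi_0=0,\qquad\psi_{j+1}=(1-1/\eta)\psi_j+\ell_j/\eta .$$

If the earlier iterates are as claimed, then $Q_j=\{s\ge0,\ \ell_i(\xi)\le\sqrt\eta\,s\ \ \forall\,i<j\}$. This set contains $(\xi^j,0)$, and the recursion shows that $\psi_j(\xi)\le\sqrt\eta\,s$ on it. The latter is the variational inequality at $(\xi^j,0)$, which proves the claim.

Hence the violation equals $\eta$ at each of the first $p=\big(\gamma^2\chi/(72\kappa^2)\big)^{1/\beta}$ iterates.

## 5 Conclusions

For strongly monotone equilibrium problems satisfying (A) and the Slater condition, the deterministic cost of removing nonlinear constraints without knowing the norm is of order $\chi^{1/(1+\beta)}\log(1/\varepsilon)$ linearizations. This holds up to absolute constants for $\chi\ge16$, finite $L$, small $\varepsilon$ and large dimension. The exponent is $1/2$ for convex programs and approaches $1$ as the asymmetry grows.

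Compared with [1, 2, 5], the methods need no regularization, penalty parameter or line search, and their rate is explicit. They also converge under one monotonicity condition which is implied by each of the two incomparable hypotheses of [1] and [2]. Under (A), their only adaptive quantity is changed finitely often and has an explicit positive lower bound.

The price is a harder subproblem: a linearly constrained equilibrium problem replaces the linearly constrained convex program of [1]. We assume that it is solved exactly and do not count its cost. When $F$ is affine and strongly monotone and $D=\mathbb R^n$, the subproblem of Algorithm 2 reduces to a monotone linear complementarity problem in $m+1$ variables.

The methods in [8, 9, 10] have cheaper iterations and give rates for merely monotone problems. For example, [10] needs $O(1/\varepsilon)$ operator evaluations and $O(1/\sqrt\varepsilon)$ constraint gradients. Those bounds refer to a prescribed norm. For Algorithm 1, bound (10) holds in the most favourable Euclidean norm, although the algorithm never computes it. Inexact subproblems and lower bounds for randomized methods are left open.
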